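\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}
\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}

\title{Second-Order Complexity Bounds: A Short Proof via Observed Generalization Gaps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The second-order complexity bound of Warrell and Gerstein controls the risk of a stochastic classifier through a second classifier, trained to recognize overfitting. Here, we give a short, self-contained proof of this bound, with the original constants. We apply one pointwise inequality to the generalization gaps observed on auxiliary data, and finish with the inequalities of Markov and Jensen. No PAC-Bayes theorem is invoked, and the auxiliary datasets may have unequal sizes. The argument also avoids an identity in the original proof which is false in general. Further, we show separately that the threshold in the bound may be tuned on the auxiliary data at no cost whenever the failure probability is at most $1/4$, and that some such restriction is necessary.
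\end{abstract}

\section{Introduction}

PAC-Bayes bounds measure the complexity of a stochastic classifier by its divergence from a prior [1,3,7]. An alternative is to learn a measure of complexity, by training a further model to predict the generalization gap [6,11,12]. The main new bound of Warrell and Gerstein [12, Theorem 2] is of this kind. It uses a \emph{generalization classifier}, which predicts whether the gap of a base classifier exceeds a threshold $\tau$. The risk is then bounded in terms of how often this classifier predicts overfitting, its training error, and its divergence from a prior.

The only earlier argument for this bound that we know of is the one in [12], which has four stages. First, it bounds the gap through the risk of the generalization classifier on labels given by the \emph{true} gaps, by counting true negatives. Second, it introduces another risk, with labels given by a fresh sample. Third, it takes the auxiliary datasets to have a common size, and estimates the second risk by the PAC-Bayes theorem of [2]. Fourth, it equates the first risk with the expectation of the second. This last step is not valid, since expectation does not commute with thresholding.

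We observe that the true gaps never need to be thresholded. An observed gap is at most $1$, and its mean is exactly the quantity to be bounded. We may therefore threshold the observed gap and take expectations afterwards. One pointwise inequality then replaces the first, second and fourth stages, and what remains takes a few lines to prove directly. The split into gaps below $\tau$ and gaps bounded by $1$ comes from [12], and is the idea behind the reverse Markov inequality. Our closing steps are the standard exponential-moment argument of PAC-Bayes theory [1,3], with a quadratic estimate of the exponential as in [10]. Our contribution is the direct route between the two.

Sec.~2 fixes notation, and Sec.~3.1 contains the whole proof. Sec.~3.2 considers thresholds chosen from the data, and Sec.~4 gives two counterexamples. The appendices contain supplementary proofs, on which Sec.~3.1 does not depend.

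\section{Preliminaries: Stochastic Classifiers}

As in [12], distributions are discrete, and a stochastic classifier is a mass function over deterministic ones. We write $[\,\cdot\,]$ for the indicator of a condition, and $\KL(p,p')=\sum_a p(a)\log(p(a)/p'(a))$. A bound with an infinite KL term is read as vacuous.

\textbf{Base classifiers.} Let $D$ be a distribution on $X\times\{0,1\}$, and let $S$ be a training set of $N$ independent draws from $D$. For $f_0:X\to\{0,1\}$, we write $R(f_0)$ for its error probability under $D$, and $R(f_0,S)$ for its error rate on $S$. For a stochastic classifier $f_1$, which may depend on $S$, the Gibbs risks $R(f_1)$ and $R(f_1,S)$ are the averages of these over $f_0\sim f_1$.

\textbf{Auxiliary sample.} Let $S'=(S'_1,\dots,S'_{N'})$ consist of independent, non-empty i.i.d.\ samples from $D$, of arbitrary sizes. Given $(f_1,S,S')$, we draw $f_0^{(1)},\dots,f_0^{(N')}$ independently from $f_1$. The \emph{observed gaps} are
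\begin{equation}
\Delta_m=R(f_0^{(m)},S'_m)-R(f_0^{(m)},S),
\end{equation}
and the auxiliary sample $S_A$ consists of the labeled pairs $(f_0^{(m)},[\Delta_m>\tau])$.

\textbf{Generalization classifiers.} A deterministic generalization classifier $g_0$ maps base classifiers to $\{0,1\}$. Its loss on the $m$th pair is $\ell_m(g_0)=\big[g_0(f_0^{(m)})\neq[\Delta_m>\tau]\big]$. Its empirical risk and its probability of predicting overfitting are
\begin{equation}
R^\tau(g_0,S_A)=\frac1{N'}\sum_{m=1}^{N'}\ell_m(g_0),\qquad P_1(g_0)=\E_{f_0\sim f_1}\,g_0(f_0).
\end{equation}
For a stochastic generalization classifier $g_1$, both are averaged over $g_0\sim g_1$. In [12], these averages are written $R^\tau_{f_1}(g_1,S_A)$ and $P_1(g_1,f_1)$.

\section{Second-order Complexity Bounds}

\subsection{A Direct Proof}

Fix a prior $\pi_1$ over generalization classifiers, along with $\lambda>0$ and $\delta\in(0,1)$. We take $\tau\le1$, as is implicit in [12]; for $\tau>1$, the right side of the bound below becomes negative when $\lambda$ is large.

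\medskip
\noindent\textbf{Theorem 1} (Second-order Complexity Bound; Theorem 2 of [12]). \textit{Suppose that $S'\indep(f_1,S)$, and let $\tau\le 1$. With probability at least $1-\delta$, every $g_1$ satisfies}
\begin{equation}\label{eq:bound}
\begin{aligned}
R(f_1)&\le R(f_1,S)+\tau+(1-\tau)\big(R^\tau(g_1,S_A)+P_1(g_1)+\eta(g_1)\big),\\
\eta(g_1)&=\frac1\lambda\left(\KL(g_1,\pi_1)+\log\frac1\delta+\frac{\lambda^2}{N'}\right).
\end{aligned}
\end{equation}

\noindent\emph{Proof.} The case $\tau=1$ is trivial, so let $\tau<1$ and put $q=(R(f_1)-R(f_1,S)-\tau)/(1-\tau)$. Condition on $(f_1,S)$. The pairs $(f_0^{(m)},\Delta_m)$ are then independent, and $\E\Delta_m=R(f_1)-R(f_1,S)$. Since $\Delta_m\le1$, every $g_0$ satisfies
\begin{equation}\label{eq:key}
\frac{\Delta_m-\tau}{1-\tau}\;\le\;[\Delta_m>\tau]\;\le\;g_0(f_0^{(m)})+\ell_m(g_0).
\end{equation}
Taking expectations gives $\E\ell_m(g_0)\ge q-P_1(g_0)$. Put $c=\lambda/N'$. As $e^{-x}\le1-x+x^2$ for $x\ge0$,
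\begin{equation}\label{eq:mgf}
\E e^{-c\ell_m(g_0)}\le 1-c\,(q-P_1(g_0))+c^2\le e^{-c(q-P_1(g_0))+c^2}.
\end{equation}
Multiplying over $m$ shows that $\E e^{W(g_0)}\le1$, where
\[
W(g_0)=\lambda\big(q-P_1(g_0)-R^\tau(g_0,S_A)\big)-\lambda^2/N'.
\]
By Markov's inequality, $\sum_{g_0}\pi_1(g_0)e^{W(g_0)}\le1/\delta$ with probability at least $1-\delta$. On this event, Jensen's inequality gives, for every $g_1$ of finite divergence,
\begin{equation}\label{eq:jensen}
\E_{g_0\sim g_1}W(g_0)-\KL(g_1,\pi_1)=\E_{g_0\sim g_1}\log\frac{\pi_1(g_0)e^{W(g_0)}}{g_1(g_0)}\le\log\frac1\delta.
\end{equation}
This says that $q\le R^\tau(g_1,S_A)+P_1(g_1)+\eta(g_1)$, which is Eq.~\ref{eq:bound}. \hfill$\square$

\subsection{Learned Thresholds}

Theorem 1 holds for all $g_1$ at once, so $g_1$ may be trained on $S_A$. Since the proof is conditional on $(f_1,S)$, the threshold may also depend on $(f_1,S)$. Warrell and Gerstein further propose minimizing the bound jointly over $(g_1,\tau)$. This requires an additional argument, because the labels change with $\tau$, and their application of the PAC-Bayes theorem concerns a single threshold. The following result, proved in Appendix A, justifies the joint minimization at all usual confidence levels.

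\medskip
\noindent\textbf{Theorem 2} (Learned-Threshold Bound). \textit{Suppose that $S'\indep(f_1,S)$ and $\delta\le1/4$. With probability at least $1-\delta$, Eq.~\ref{eq:bound} holds simultaneously for all $g_1$ and all $\tau\le1$.}

\section{Counterexamples}

\subsection{True and Observed Labels}

We first show that the identity in the last display of the proof of [12, Theorem 2] can fail. Let $X$ be a single point, with a fair coin as its label. Take $N=1$, and let $f_1$ always predict the label seen in $S$, so that its true gap is $1/2$. Let $\tau=1/4$, let each $S'_m$ have size one, and let $g_1=\pi_1$ always output $0$. Against the label given by the true gap, $g_1$ has risk $1$. However, $\Delta_m$ is uniform on $\{0,1\}$, so its expected risk against the observed labels is $1/2$.

With $\lambda=\sqrt{N'}$ and $N'\to\infty$, we have $R^\tau(g_1,S_A)+\eta(g_1)\to1/2$ in probability. Hence the bound on the true-label risk that [12] derives from the identity fails as well. Eq.~\ref{eq:key} makes no reference to this risk.

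\subsection{Learned Thresholds at Low Confidence}

Next, we show that Theorem 2 cannot hold for every $\delta<1$. Let $D$ be uniform on $10^6$ points, all labeled $0$. Take $N=50$, $N'=|S'_1|=1$, $\lambda=0.1$ and $\delta=0.99$. The $51$ sampled points are distinct with probability at least $1-\binom{51}{2}10^{-6}>0.998$, and we work on this event.

Let $f_1$ be uniform on two classifiers: $f_a$ outputs $0$ exactly on $S$, and $f_b$ outputs $0$ exactly on the first $49$ points of $S$. Then $R(f_1)-R(f_1,S)>0.9899$. Let $g_1=\pi_1$ be uniform on the constant map $0$ and the map $f_0\mapsto[f_0\text{ has exactly }50\text{ zeros}]$, so that $P_1(g_1)=1/4$ and $\eta(g_1)<0.21$.

If $f_0^{(1)}=f_a$, then $\Delta_1=1$, and we choose $\tau=0$. This gives $R^\tau(g_1,S_A)=1/2$, and Eq.~\ref{eq:bound} would bound the gap by $0.96$. If $f_0^{(1)}=f_b$, then $\Delta_1=0.98$, and we choose $\tau=0.98$. This gives $R^\tau(g_1,S_A)=0$, and Eq.~\ref{eq:bound} would bound the gap by $0.98+0.02\cdot0.46=0.9892$. The bound with a learned threshold thus fails with probability greater than $0.998>\delta$.

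\section{Discussion}

We have derived the second-order complexity bound from a single inequality between observed quantities. The proof uses only that the pairs $(f_0^{(m)},\Delta_m)$ are conditionally independent, and that each $\Delta_m$ is an unbiased estimate of the Gibbs gap which never exceeds $1$. It therefore applies unchanged to any base loss with values in $[0,1]$. Its closing steps also give the variational transfer-learning bound of [12], as we record in Appendix B. We have not treated the meta-learning extensions in [12], nor determined the largest range of $\delta$ for which Theorem 2 holds.

\section*{References}

\noindent[1] Alquier, P. (2021). User-friendly introduction to PAC-Bayes bounds. arXiv:2110.11216.

\noindent[2] Alquier, P., Ridgway, J., \& Chopin, N. (2016). On the properties of variational approximations of Gibbs posteriors. \emph{Journal of Machine Learning Research}, 17(1), 8374--8414.

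\noindent[3] Catoni, O. (2007). \emph{PAC-Bayesian Supervised Classification: The Thermodynamics of Statistical Learning}. IMS Lecture Notes--Monograph Series, 56.

\noindent[4] Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58(301), 13--30.

\noindent[5] Kingma, D. P., \& Welling, M. (2013). Auto-encoding variational Bayes. arXiv:1312.6114.

\noindent[6] Lee, Y., Lee, J., Hwang, S. J., Yang, E., \& Choi, S. (2020). Neural complexity measures. In \emph{Advances in Neural Information Processing Systems}. arXiv:2008.02953.

\noindent[7] McAllester, D. (1999). PAC-Bayesian model averaging. In \emph{Conference on Computational Learning Theory}.

\noindent[8] Ranganath, R., Tran, D., \& Blei, D. (2016). Hierarchical variational models. In \emph{International Conference on Machine Learning} (pp. 324--333).

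\noindent[9] Reeve, H. W. J. (2024). A short proof of the Dvoretzky--Kiefer--Wolfowitz--Massart inequality. arXiv:2403.16651.

\noindent[10] Rivasplata, O., Kuzborskij, I., Szepesv\'ari, C., \& Shawe-Taylor, J. (2020). PAC-Bayes analysis beyond the usual bounds. arXiv:2006.13057.

\noindent[11] Viallard, P., Emonet, R., Habrard, A., Morvant, E., \& Zantedeschi, V. (2024). Leveraging PAC-Bayes theory and Gibbs distributions for generalization bounds with complexity measures. In \emph{AISTATS}. arXiv:2402.13285.

\noindent[12] Warrell, J., \& Gerstein, M. (2022). Higher-order generalization bounds: Learning deep probabilistic programs via PAC-Bayes objectives. arXiv:2203.15972.

\noindent[13] Waudby-Smith, I., \& Ramdas, A. (2024). Estimating means of bounded random variables by betting. \emph{Journal of the Royal Statistical Society, Series B}, 86(1), 1--27.

\section*{Appendices}
\appendix

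\section{Learned Thresholds}

We prove Theorem 2 by finding a replacement for $W$ that does not depend on $\tau$. The products of factors $1+cv_m$ below are familiar from betting methods [13], and the comparison with $\log(1+c/r)$ follows an idea in [9]. We use Hoeffding's lemma [4]: if $h$ takes values in $[0,1]$, then $\E e^{c(\E h-h)}\le e^{c^2/8}$ for all real $c$.

\medskip
\noindent\emph{Proof of Theorem 2.} Condition on $(f_1,S)$, and put $c=3\lambda/(2N')$ and $\mu=1-R(f_1)+R(f_1,S)$. Let $v_m=(1-\Delta_m)/\mu$. If $\mu=0$, then $\Delta_m=1$ almost surely, and we set $v_m=0$. In both cases, $v_m\ge0$ and $\E v_m\le1$. For each $g_0$, write $h_m=1-g_0(f_0^{(m)})$ and $p=\E h_m=1-P_1(g_0)$, and define
\[
A=\sum_m c\,(p-h_m),\qquad B=\sum_m\big(h_m\log(1+cv_m)-c\big).
\]
Hoeffding's lemma gives $\E e^A\le e^{N'c^2/8}$. Checking the cases $h_m=0$ and $h_m=1$, we also have
\[
\E\big(e^{c(p-h_m)}(1+cv_m)^{h_m}\big)\le\E\big(e^{c(p-h_m)}+cv_m\big)\le e^{c^2/8}+c\le e^{c^2/8+c},
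\]
so that $\E e^{A+B}\le e^{N'c^2/8}$. Hence $W=\max(A,A+B)-N'c^2/8-\log2$ satisfies $\E e^{W}\le1$. This is all that was used to obtain Eq.~\ref{eq:jensen}. Thus, with probability at least $1-\delta$, every $g_1$ satisfies
\begin{equation}\label{eq:max}
\E_{g_0\sim g_1}\max(A,A+B)\le\KL(g_1,\pi_1)+\log(2/\delta)+N'c^2/8.
\end{equation}

On this event, take any $\tau<1$, and put $r=\mu/(1-\tau)$, $w=r+c/2$ and $V(g_0)=p-r-R^\tau(g_0,S_A)$. Since $r=1-q$, Eq.~\ref{eq:bound} is equivalent to $\E_{g_0\sim g_1}V\le\eta(g_1)$. If $w>1$, this holds because $V\le1-r<c/2\le\eta(g_1)$.

Suppose then that $w\le1$. If $\Delta_m\le\tau$, we have $rv_m\ge1$, and so $\log(1+cv_m)\ge\log(1+c/r)\ge c/w$, by the inequality $\log(1+x)\ge2x/(2+x)$ for $x\ge0$. It follows that, for every $m$,
\[
c\,\ell_m(g_0)\ge c\,h_m-c\,h_m[\Delta_m\le\tau]\ge c\,h_m-w\,h_m\log(1+cv_m).
\]
Summing over $m$, and using $r=w-c/2$, gives
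\[
cN'V\le A+wB+N'c^2/2\le\max(A,A+B)+N'c^2/2.
\]
By Eq.~\ref{eq:max}, we conclude that
\[
\E_{g_0\sim g_1}V\le\frac{2}{3\lambda}\left(\KL(g_1,\pi_1)+\log\frac2\delta\right)+\frac{15\lambda}{16N'}\le\eta(g_1),
\]
since $\log(2/\delta)\le\frac32\log(1/\delta)$ when $\delta\le1/4$. The case $\tau=1$ is again trivial. \hfill$\square$

\section{Variational Transfer-Learning Bound}

Theorem 1 of [12] combines a PAC-Bayes bound with the variational inequalities of [5,8]. Here, base classifiers are indexed by parameters $\theta$, and the posterior is a mixture $\rho(\theta)=\sum_\gamma z(\gamma)\rho(\theta|\gamma)$ over a latent variable $\gamma$. We write $\rho(y|x,\gamma)$ for the probability that a classifier drawn from $\rho(\cdot|\gamma)$ outputs $y$ on $x$. For a prior $\pi$ and conditional distributions $r_1(\gamma|x,y)$ and $r_2(\gamma|\theta)$, put
\[
L=\frac1N\sum_{(x,y)\in S}\E_{r_1(\gamma|x,y)}\log\frac{r_1(\gamma|x,y)}{z(\gamma)\rho(y|x,\gamma)},\qquad
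K=\E_{z(\gamma)\rho(\theta|\gamma)}\log\frac{z(\gamma)\rho(\theta|\gamma)}{\pi(\theta)r_2(\gamma|\theta)}.
\]

\noindent\textbf{Theorem 3} (Variational Transfer-Learning Bound; Theorem 1 of [12]). \textit{Let $\pi$ be learned from any data independent of $S$, and put $C=\log(1/\delta)+\lambda^2/N$. With probability at least $1-\delta$, all $\rho,r_1,r_2$ satisfy}
\[
R(\rho)\le R(\rho,S)+\frac{\KL(\rho,\pi)+C}{\lambda}\le L+\frac{K+C}{\lambda}.
\]
\textit{The second inequality holds for every sample.}

\medskip
\noindent\emph{Proof.} Condition on $\pi$. The errors of a fixed $\theta$ on $S$ are independent with mean $R(\theta)$. As in Eq.~\ref{eq:mgf}, $W(\theta)=\lambda(R(\theta)-R(\theta,S))-\lambda^2/N$ therefore satisfies $\E e^{W(\theta)}\le1$, and the argument for Eq.~\ref{eq:jensen} gives the first inequality.

For the second, $\log x\ge1-1/x$ implies $\sum a\log(a/b)\ge1-\sum b$ for any mass function $a$ and non-negative weights $b$. Taking $a=r_1(\gamma|x,y)$ and $b=z(\gamma)\rho(y|x,\gamma)$, and averaging over $S$, gives $L\ge R(\rho,S)$. Taking $a=z(\gamma)\rho(\theta|\gamma)$ and $b=\rho(\theta)r_2(\gamma|\theta)$ gives $K\ge\KL(\rho,\pi)$. \hfill$\square$

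\end{document}
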